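# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR LOCAL POLYNOMIAL REGRESSION WITH STRONGLY MIXING ERRORS

Claude

*Autonomous unpublished manuscript*

*Key Words:* local polynomial fitting; fixed design; strong mixing; characteristic function.

## ABSTRACT

We give a short proof of the theorem of Francisco-Fernández and Vilar-Fernández on the joint asymptotic normality of the local polynomial estimators of a smooth regression function and its derivatives, at an interior point of a regular fixed design. The errors are strictly stationary, with a moment of order $2+\delta$ and strong mixing coefficients satisfying $\sum_k\alpha(k)^{\delta/(2+\delta)}<\infty$. The proof consists of an exact identity for the characteristic function, Davydov's covariance inequality and dominated convergence. It uses no blocks, no truncation and no previous central limit theorem. The condition of the original theorem that ties the bandwidth to the mixing rate is not needed.

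## 1. INTRODUCTION

Asymptotic normality of kernel smoothers under strong mixing is usually proved by cutting the sample into large and small blocks. This is the method of Masry and Fan (1997) for local polynomial fitting with random design, and of Francisco-Fernández and Vilar-Fernández (2001), hereafter FV, for fixed design. It remains in use, for example in Kurisu and Matsuda (2022) and Schafgans and Zinde-Walsh (2026). One must tune two block lengths, discard the small blocks, decouple the large ones and recompute their variance, truncate the errors, apply the Lindeberg–Feller theorem, and remove the truncation.

We consider the model of FV,
$$
Y_t=m(x_t)+\varepsilon_t,\qquad \int_0^{x_t}f(y)\,dy=\frac{t-1}{n-1},\qquad 1\le t\le n, \tag{1}
$$
where $f$ is a positive continuous density on $[0,1]$, and $\{\varepsilon_t,\ t\in\mathbb Z\}$ is strictly stationary with mean zero and finite variance. FV allow an array of errors whose $n$th row is distributed as $(\varepsilon_1,\dots,\varepsilon_n)$. This does not change the law of the estimator.

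In this model the difficulty lies in a central limit theorem for weighted sums of the errors. Such a theorem is known from Peligrad and Utev (1997), but quoting it only moves the truncation and blocking into their proof. Likewise, approximating the weights by step functions, as in Bal (2007), leaves the work to a stationary limit theorem such as that of Ibragimov (1962).

Other methods have their own apparatus. Martingale approximation, as in Peligrad and Utev (2006), relies on the martingale central limit theorem and the ergodic theorem. The Stein-type argument of Bolthausen (1982) needs a truncation, neighborhoods of suitably growing size and a sum of fourth-order covariances. The moment proof of Fleermann and Kirsch (2022) assumes moments of all orders and superpolynomial mixing.

The closest earlier arguments are the versions of Lindeberg's method in Rio (1997) and Neumann (2013). From them we take the idea of adding the observations one at a time and using two covariance bounds: one separates the last error from the past, and the other separates the last two. Differential equations for characteristic functions of mixing sums appear in Tikhomirov (1980), where the variable is the frequency. Substituting a random differential equation into itself is a standard device of stochastic averaging; see Khasminskii (1966).

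Our simplification is to interpolate the partial sums linearly and differentiate with respect to time. An integrating factor then gives the exact identity (12), which replaces the Gaussian comparison variables and Taylor remainders of Lindeberg's method. A single expectation remains to be estimated. The only fact about mixing that we quote is Davydov's inequality, which FV also use.

Section 2 defines the estimator and derives the two theorems of FV from three propositions. Section 3 proves the propositions in full.

## 2. THE ESTIMATOR AND ITS LIMITING BEHAVIOR

Fix $x\in(0,1)$ and an integer $p\ge0$, and suppose that $m$ is $p+1$ times differentiable at $x$. Put $\beta_j=m^{(j)}(x)/j!$. The parameter to be estimated is $\beta=(\beta_0,\dots,\beta_p)^\top$.

### 2.1. The estimator.

Given a kernel $K$ and a bandwidth $h=h_n>0$, write
$$
u_t=\frac{x_t-x}{h},\qquad v(u)=(1,u,\dots,u^p)^\top,\qquad H=\operatorname{diag}(1,h,\dots,h^p).
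$$
The local polynomial estimator $\hat\beta$ solves the weighted least squares equations
$$
A_nH\hat\beta=\frac1{nh}\sum_{t=1}^nK(u_t)v(u_t)Y_t,\qquad A_n=\frac1{nh}\sum_{t=1}^nK(u_t)v(u_t)v(u_t)^\top .
$$
Whenever $A_n$ is invertible, substituting (1) gives
$$
H(\hat\beta-\beta)=A_n^{-1}b_n+(nh)^{-1/2}A_n^{-1}T_n, \tag{2}
$$
where
$$
b_n=\frac1{nh}\sum_{t=1}^nK(u_t)v(u_t)\big(m(x_t)-v(u_t)^\top H\beta\big),\qquad
T_n=\frac1{\sqrt{nh}}\sum_{t=1}^nK(u_t)v(u_t)\varepsilon_t .
$$
On the right side of (2) only $T_n$ is random, and it has mean zero.

### 2.2. Bias and variance.

Let $\gamma(k)=E(\varepsilon_0\varepsilon_k)$, and define
$$
S=\int K(u)v(u)v(u)^\top du,\qquad \tilde S=\int K(u)^2v(u)v(u)^\top du,\qquad \mu=\int u^{p+1}K(u)v(u)\,du .
$$
Call a function on $\mathbb R$ *admissible* if it is bounded, has bounded support and is continuous almost everywhere. We use the following assumptions.

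**B.1.** $K$ is admissible and $S$ is invertible.

**B.2.** $h\to0$ and $nh\to\infty$.

**B.3.** $\sum_{k\in\mathbb Z}|\gamma(k)|<\infty$.

Under B.1 and B.3, put
$$
c(\varepsilon)=\sum_{k\in\mathbb Z}\gamma(k),\qquad \Sigma=\frac{c(\varepsilon)}{f(x)}\,S^{-1}\tilde SS^{-1}.
$$

**PROPOSITION 1.** Under B.2, for admissible $g_1,g_2$ and every fixed integer $k$,
$$
\frac1{nh}\sum_t g_1(u_t)g_2(u_{t+k})\longrightarrow f(x)\int g_1(u)g_2(u)\,du, \tag{3}
$$
where the sum is over those $t$ for which $t$ and $t+k$ lie in $\{1,\dots,n\}$. In particular, $(nh)^{-1}\sum_tg(u_t)\to f(x)\int g$ for every admissible $g$.

**PROPOSITION 2.** Under B.1–B.3, $\operatorname{Var}(T_n)\to c(\varepsilon)f(x)\tilde S$.

By Proposition 1, $A_n\to f(x)S$, so (2) holds for all large $n$. Taylor's formula gives
$$
m(x+hu)-v(u)^\top H\beta=h^{p+1}\big(\beta_{p+1}u^{p+1}+o(1)\big)
$$
uniformly on the support of $K$. Proposition 1, applied to the functions $u^{p+1+j}K(u)$ and $|u^jK(u)|$, therefore yields $b_n=h^{p+1}\big(f(x)\beta_{p+1}\mu+o(1)\big)$. Taking the mean and variance in (2), we obtain the first theorem.

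**THEOREM 1.** Under B.1–B.3,
$$
H(E\hat\beta-\beta)=\frac{m^{(p+1)}(x)}{(p+1)!}\,h^{p+1}S^{-1}\mu+o(h^{p+1}),\qquad nh\operatorname{Var}(H\hat\beta)\longrightarrow\Sigma . \tag{4}
$$

### 2.3. Asymptotic normality.

For $k\ge0$, let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(\varepsilon_t:t\le0)$ and $B\in\sigma(\varepsilon_t:t\ge k)$.

**B.4.** For some $\delta>0$, $E|\varepsilon_0|^{2+\delta}<\infty$ and $\sum_k\alpha(k)^{\delta/(2+\delta)}<\infty$.

This assumption implies B.3; see (11) below.

**PROPOSITION 3.** Assume B.4. For each $n$, let $w_1,\dots,w_n$ be real numbers, depending on $n$, such that $\sum_tw_t^2=O(1)$ and $\eta_n=\max_t|w_t|\to0$. Then $W_n=\sum_tw_t\varepsilon_t$ satisfies
$$
Ee^{iW_n}-e^{-\operatorname{Var}(W_n)/2}\longrightarrow0 .
$$

To apply this result, fix $a\in\mathbb R^{p+1}$ and write
$$
a^\top T_n=\sum_{t=1}^nw_t\varepsilon_t,\qquad w_t=\frac{g(u_t)}{\sqrt{nh}},\qquad g(u)=K(u)\,a^\top v(u). \tag{5}
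$$
Here $\eta_n\to0$ because $g$ is bounded, and $\sum_tw_t^2=O(1)$ by Proposition 1. Propositions 2 and 3 give
$$
Ee^{ia^\top T_n}\longrightarrow\exp\Big(-\tfrac12c(\varepsilon)f(x)\,a^\top\tilde Sa\Big).
$$
By Lévy's continuity theorem, $T_n$ converges in law to $N_{p+1}(0,c(\varepsilon)f(x)\tilde S)$. Since $A_n\to f(x)S$, equation (2) now gives (6) below. If $nh^{2p+3}$ is bounded, the bias remainder in (4) satisfies $\sqrt{nh}\,o(h^{p+1})\to0$, and (7) follows. This proves the main theorem.

**THEOREM 2.** Under B.1, B.2 and B.4,
$$
\sqrt{nh}\,H(\hat\beta-E\hat\beta)\xrightarrow{\ \mathcal L\ }N_{p+1}(0,\Sigma). \tag{6}
$$
If, in addition, $h=O(n^{-1/(2p+3)})$, then
$$
\sqrt{nh}\left[H(\hat\beta-\beta)-\frac{m^{(p+1)}(x)}{(p+1)!}\,h^{p+1}S^{-1}\mu\right]\xrightarrow{\ \mathcal L\ }N_{p+1}(0,\Sigma). \tag{7}
$$
When $c(\varepsilon)=0$, the limit is the point mass at zero.

Numbering the coordinates from $0$ to $p$, we can read off the limit for each estimated derivative $\hat m^{(j)}(x)=j!\,\hat\beta_j$.

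**COROLLARY 1.** Under the conditions for (7), for $0\le j\le p$,
$$
\sqrt{nh^{2j+1}}\left[\hat m^{(j)}(x)-m^{(j)}(x)-j!\,\frac{m^{(p+1)}(x)}{(p+1)!}\,h^{p+1-j}(S^{-1}\mu)_j\right]\xrightarrow{\ \mathcal L\ }N\big(0,(j!)^2\Sigma_{jj}\big). \tag{8}
$$

Statement (7) is the conclusion of Theorem 2 of FV, and their assumptions A.1–A.6 imply ours. Their kernels are Lipschitz with bounded support, hence admissible, and their statement presupposes that $S$ is invertible. Their A.2 gives B.2. Their A.4 and the first part of their A.5 are B.4, and their A.6 is the bandwidth condition for (7).

We do not use the symmetry of $K$, the differentiability of $f$, their condition $\sum_{k\ge1}k|\gamma(k)|<\infty$, or the second part of their A.5, which serves to choose the block lengths. That last condition forces $nh^3\to\infty$, and so is incompatible with A.6 when $p=0$. Theorem 2 above covers this case too, which is the Nadaraya–Watson estimator.

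## 3. PROOFS

### PROOF OF PROPOSITION 1.

By (1),
$$
\int_{u_t}^{u_{t+1}}f(x+hu)\,du=\frac1{(n-1)h}. \tag{9}
$$
Since $\min f>0$, the mesh of the grid $u_1<\dots<u_n$ tends to zero. Also $u_1=-x/h\to-\infty$ and $u_n=(1-x)/h\to\infty$.

Choose $M$ so that $g_1$ vanishes outside $[-M+1,M-1]$, and define $t(u)$ by $u_{t(u)}\le u<u_{t(u)+1}$. For large $n$, (9) shows that the left side of (3) equals
$$
\frac{n-1}{n}\int_{-M}^{M}g_1(u_{t(u)})\,g_2(u_{t(u)+k})\,f(x+hu)\,du .
$$
Both $u_{t(u)}$ and $u_{t(u)+k}$ tend to $u$, so bounded convergence gives (3). For the last assertion, take $k=0$, $g_1=g$, and $g_2$ the indicator of a bounded interval containing the support of $g$. ∎

### PROOF OF PROPOSITION 2.

Use the weights (5), with $w_t=0$ for $t\notin\{1,\dots,n\}$. Then
$$
\operatorname{Var}(a^\top T_n)=\sum_{k\in\mathbb Z}\gamma(k)\sum_tw_tw_{t+k}.
$$
By Proposition 1, each inner sum tends to $f(x)\int g^2=f(x)a^\top\tilde Sa$. By the Cauchy–Schwarz inequality, its absolute value is at most $\sum_tw_t^2=O(1)$. Dominated convergence in $k$ gives the limit $c(\varepsilon)f(x)a^\top\tilde Sa$, for every $a$. ∎

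### PROOF OF PROPOSITION 3.

Put $q=2+\delta$ and $\theta=1-2/q=\delta/(2+\delta)$. The letter $C$ denotes constants that depend only on $\delta$, the law of the errors and $\sup_n\sum_tw_t^2$.

We use the inequality of Davydov (1968); see also Doukhan (1994, Section 1.2.2). Let $k\ge0$, let $U_1$ be measurable with respect to $\sigma(\varepsilon_t:t\le j)$, and let $U_2$ be measurable with respect to $\sigma(\varepsilon_t:t\ge j+k)$. If $q_1,q_2\in(1,\infty]$ and $1/q_1+1/q_2<1$, then
$$
|E(U_1U_2)-EU_1\,EU_2|\le C_0\,\alpha(k)^{1-1/q_1-1/q_2}\,\|U_1\|_{q_1}\|U_2\|_{q_2}, \tag{10}
$$
where $C_0$ is an absolute constant. Complex variables are covered by taking real and imaginary parts. We need only the pairs $(q_1,q_2)=(q,q)$ and $(\infty,q/2)$, both of which give the exponent $\theta$. The first shows that
$$
|\gamma(k)|\le C\alpha(k)^\theta,\qquad k\ge0. \tag{11}
$$

*The identity.* Set $w_j=0$ for integers $j\notin\{1,\dots,n\}$. Extend the weights and errors to real $t$ by $w_t=w_{\lceil t\rceil}$ and $\varepsilon_t=\varepsilon_{\lceil t\rceil}$, and define
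$$
W(t)=\int_0^tw_s\varepsilon_s\,ds,\qquad Z(t)=e^{iW(t)},\qquad \varphi(t)=EZ(t),\qquad V(t)=E\,W(t)^2 .
$$
Then $W(n)=W_n$, and $Z(t)$ depends only on the errors of index at most $\lceil t\rceil$. For $t\le0$ we have $Z(t)=1$.

Since $E\varepsilon_t=0$ and $Z(t)-1=i\int_0^tw_s\varepsilon_sZ(s)\,ds$, for non-integer $t>0$ we have
$$
\varphi'(t)=iw_tE\big[\varepsilon_t(Z(t)-1)\big]=-\int_0^tw_sw_t\,E[\varepsilon_s\varepsilon_tZ(s)]\,ds,
$$
$$
\tfrac12V'(t)=w_tE[\varepsilon_tW(t)]=\int_0^tw_sw_t\,E[\varepsilon_s\varepsilon_t]\,ds .
$$
The interchanges with the expectation are valid because $|Z|=1$ and only finitely many square integrable errors are involved. The function $e^{V/2}\varphi$ is continuous and piecewise $C^1$, with derivative $e^{V/2}(\varphi'+\tfrac12V'\varphi)$. Integrating over $[0,n]$ gives
$$
e^{V(n)/2}\varphi(n)-1=-\iint_{0<s<t<n}e^{V(t)/2}\,w_sw_t\,D(s,t)\,ds\,dt, \tag{12}
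$$
where
$$
D(s,t)=E\big[\varepsilon_s\varepsilon_t\,\big(Z(s)-\varphi(t)\big)\big].
$$

Call $k=\lceil t\rceil-\lceil s\rceil$ the *lag* of a pair $s<t$, and let $d_n(k)$ be the supremum of $|D(s,t)|$ over pairs of lag $k$. The integral of $|w_sw_t|$ over these pairs is at most $\sum_j|w_jw_{j+k}|\le\sum_jw_j^2\le C$. Hence $0\le V(t)\le C\sum_{k\ge0}|\gamma(k)|\le C$, and (12) yields
$$
\big|\varphi(n)-e^{-V(n)/2}\big|\le C\sum_{k\ge0}d_n(k). \tag{13}
$$
We show by dominated convergence that this series tends to zero.

*Domination.* Apply (10) with exponents $(q,q)$ to $U_1=\varepsilon_s(Z(s)-\varphi(t))$ and $U_2=\varepsilon_t$. Since $|U_1|\le2|\varepsilon_s|$ and $EU_2=0$,
$$
d_n(k)\le C\alpha(k)^\theta .
$$
This bound does not depend on $n$, and is summable by B.4.

*Convergence at a fixed lag.* Let $s<t$ have lag $k$, and fix an integer $L\ge1$. Write
$$
Z(s)-\varphi(t)=\big[Z(s-L)-\varphi(s-L)\big]+R,\qquad R=Z(s)-Z(s-L)+\varphi(s-L)-\varphi(t).
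$$
The bracket contributes to $D(s,t)$ the covariance of $U_1=Z(s-L)$ and $U_2=\varepsilon_s\varepsilon_t$. Since $\|U_2\|_{q/2}\le\|\varepsilon_0\|_q^2$, inequality (10) with exponents $(\infty,q/2)$ bounds its modulus by $C\alpha(L)^\theta$.

For the other term, $|R|\le4$. Moreover, $|e^{iy}-e^{iz}|\le|y-z|$ and $t-s\le k+1$ give
$$
E|R|\le E|W(s)-W(s-L)|+E|W(t)-W(s-L)|\le(2L+k+1)\,\eta_n\,E|\varepsilon_0| .
$$
By Hölder's inequality and the boundedness of $R$,
$$
|E(\varepsilon_s\varepsilon_tR)|\le\|\varepsilon_0\|_q^2\,\|R\|_{1/\theta}\le C\,(E|R|)^\theta .
$$
Therefore
$$
d_n(k)\le C\alpha(L)^\theta+C\big((2L+k+1)\eta_n\big)^\theta .
$$
Letting $n\to\infty$ and then $L\to\infty$ shows that $d_n(k)\to0$ for every $k$. The right side of (13) thus tends to zero, as required. ∎
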